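\documentclass[twoside]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{problem}{\sc Problem}[section]
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{definition}{\sc Definition}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{assumption}{\sc Assumption}

\newcommand{\mb}[1]{\boldsymbol{#1}}
\newcommand{\x}{\mb{x}}
\newcommand{\y}{\mb{y}}
\newcommand{\p}{\mb{p}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bydef}{\stackrel{\text{\tiny def}}{=}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{One-Dimensional Multi-stage Robust Linear Optimization\\ with Mixed Constraints in Polynomial Time}
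\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite-horizon minimax control of a scalar linear system with any number of controls, jointly convex stage costs, and compact convex constraints that couple the state and the controls. The uncertainty enters the dynamics only, through an additive term and a positive gain, and is uncoupled across stages. Affine policies are not optimal in this setting, and the value functions can have exponentially many pieces. We prove that there is always an optimal policy whose control at time $k$ interpolates linearly between at most $k$ states. For rational polyhedral data, we compute such a policy and the exact optimal value in polynomial time. The algorithm alternates a backward pass, which approximates relative to the current policy, with a forward pass, which restores a policy of small description. It also decides in polynomial time whether a system with two states, bounded polyhedral constraints and additive polygonal disturbances can be controlled robustly. With three states, that question is coNP-hard.
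\end{abstract}

\section{Introduction.}
\label{sec:intro}
Few multi-stage robust optimization problems are known to be solvable exactly in polynomial time. A central example is due to \citet{BIP10}. They considered a scalar system with interval disturbances, fixed bounds on a scalar control, convex state costs and linear control costs, and proved that policies affine in the past disturbances are optimal. For piecewise affine costs, this reduces the problem to one small linear program. The first direction that they left open concerns \emph{mixed} constraints, which involve the state and the control together. We treat it in the following form.

\begin{problem}
\label{prob:scalar}
An initial state $x_1\in\R$ is given. At each time $k=1,\dots,T$, the decision maker observes $x_k$, selects $\mb{u}_k\in\R^{n_k}$ with $(x_k,\mb{u}_k)\in C_k$, and pays $f_k(x_k,\mb{u}_k)$. The state then evolves according to
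\begin{equation}
y_k=\alpha_kx_k+\mb{\beta}_k^T\mb{u}_k,\qquad x_{k+1}=a_ky_k+w_k,\qquad (a_k,w_k)\in\Omega_k .
\end{equation}
Here $C_k$ is a nonempty compact convex set, $f_k:\R^{1+n_k}\to\R$ is convex, and $\Omega_k\subset(0,\infty)\times\R$ is a polygon. Find a non-anticipative policy that obeys the constraints for all disturbances and minimizes the worst-case total cost. The optimal value is denoted by $J_{mM}$, and is $+\infty$ if no policy is feasible.
\end{problem}

Throughout, a \emph{polygon} is the convex hull of a nonempty finite subset of $\R^2$, so points and segments are included. A terminal cost is modeled by one more stage. The problem of \citet{BIP10}, with finite control bounds, is the case where $n_k=1$, $a_k=1$, the set $C_k$ is a rectangle, and $f_k$ is a convex function of $x$ plus a linear function of $u$.

If the remaining cost budget is regarded as a second state, Problem \ref{prob:scalar} becomes a question of robust feasibility in the plane. Our method applies to that question in general.

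\begin{problem}
\label{prob:planar}
An initial state $\x_1\in\R^2$ and nonempty compact convex sets $K_k\subset\R^2\times\R^2$ are given. At each time $k=1,\dots,T$, the decision maker must select $\y_k$ with $(\x_k,\y_k)\in K_k$. The next state is then an arbitrary point of
\[
\conv\{\phi_{k,1}(\y_k),\dots,\phi_{k,m}(\y_k)\},\qquad \phi_{k,i}(\y)\bydef A_{k,i}\y+\mb{w}_{k,i}.
\]
Decide whether the instance is \emph{feasible}, that is, whether some non-anticipative policy can always make all $T$ selections.
\end{problem}

\begin{assumption}
\label{as:rank}
For every $k$, all the $A_{k,i}$ have positive determinant, and any two of the $2\times3$ matrices $[A_{k,i}\ \mb{w}_{k,i}]$ differ by a matrix of rank at most one.
\end{assumption}

The assumption holds for additive disturbances in any polygon ($A_{k,i}=I$). It also holds when all the uncertainty, in the coefficients and in the constant term, is confined to one state equation and the determinants are positive. The nominal dynamics, the controls and the constraints are all contained in $K_k$.

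We call an instance \emph{polyhedral} if its data are rational and have the following form. In Problem \ref{prob:scalar}, $C_k$ is given by linear inequalities, $f_k$ is a maximum of listed affine functions, and $\Omega_k$ is given by its vertices. In Problem \ref{prob:planar}, $K_k$ is the projection of a bounded polyhedron, given by linear inequalities in $(\x,\y)$ and any number of further variables $\mb{u}$. We write $L$ for the binary length of the instance.

The classical exact methods for such problems are backward recursion on sets or value functions (\citealp{BR71}; \citealp{BBM03}) and linear programming over the tree of extreme disturbances \citep{SM98}. Both take exponential time in the worst case, even with a scalar state. Affine policies \citep{BGGN04} avoid this growth, but are exact only under structural conditions. \citet{ISS13} extended the theorem of \citet{BIP10} by means of supermodularity, covering convex ordering costs in particular. \citet{Lec26} characterized the two-stage models in which affine recourse is exact for every right-hand side, and \citet{TWS22} gave approximation bounds for piecewise affine policies in multi-stage covering problems. Robust dual dynamic programming \citep{GTW19} converges finitely, and complexity bounds for dual dynamic programming in fixed dimension are polynomial in $1/\varepsilon$, where $\varepsilon$ is the accuracy \citep{Lan22}. For single-item inventory control with expected costs, \citet{Hal09} gave a fully polynomial approximation scheme and showed that exact solution is \#P-hard. To our knowledge, no algorithm polynomial in $L$ and $\log(1/\varepsilon)$ was known for either problem above.

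Our main results, Theorems \ref{thm:scalar} and \ref{thm:planar}, are that polyhedral instances of Problem \ref{prob:scalar}, and of Problem \ref{prob:planar} under Assumption \ref{as:rank}, can be solved exactly in polynomial time. Thus the one-dimensional model remains tractable well beyond the range in which affine policies are optimal. The planar problem becomes coNP-hard if the rank condition is dropped, or if a third state is added.

The proof builds on several earlier ideas. From \citet{BIP10} we take the forward induction on a polygon of state and cost pairs, and the observation that a worst-case optimal policy needs to agree with the Bellman policy at only a few points. Approximating a function of one variable within a multiplicative error is the basic device of \citet{Hal09}, and repeating a coarse approximation to obtain high accuracy is the principle of scaling algorithms such as that of \citet{HS90}. The new step is to measure the error \emph{relative to the reachable sets of the current policy}. An approximate backward pass then halves the constraint violation, but produces a more complicated policy. A forward pass brings the complexity back to a fixed bound, so the two can be repeated indefinitely.

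Section \ref{sec:dp} sets up the Dynamic Programming recursions, and Section \ref{sec:main} states the results. Section \ref{sec:proof} contains the proofs and the counterexamples. Section \ref{sec:app} describes an inventory application, and Section \ref{sec:concl} concludes. Three technical lemmas are proved in the Appendix.

\section{Dynamic Programming Solution.}
\label{sec:dp}
For Problem \ref{prob:scalar}, put $J^*_{T+1}\equiv0$ and
\begin{equation}
\label{eq:bellman}
g_k(y)\bydef\max_{(a,w)\in\Omega_k}J^*_{k+1}(ay+w),\qquad
J_k^*(x)\bydef\min_{\mb{u}:\,(x,\mb{u})\in C_k}\left[f_k(x,\mb{u})+g_k(\alpha_kx+\mb{\beta}_k^T\mb{u})\right],
\end{equation}
with $\min\emptyset=+\infty$. Then $J_{mM}=J_1^*(x_1)$. We call a minimizer in \eqref{eq:bellman} a \emph{Bellman control} at $x$.

For Problem \ref{prob:planar}, all distances are taken in the $\infty$-norm, and $\B$ is its unit ball in the relevant dimension. For $S,Y\subseteq\R^2$ and $\lambda\ge0$, let
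\begin{gather*}
E_k(S)\bydef\bigcap_{i=1}^m\phi_{k,i}^{-1}(S),\qquad F_k(Y)\bydef\conv\bigcup_{i=1}^m\phi_{k,i}(Y),\\
\Pre_k^\lambda(S)\bydef\left\{\x:\ (\x,\y)\in K_k+\lambda\B\ \text{ for some }\y\in E_k(S)\right\}.
\end{gather*}
A point $\y$ as in the last line is a \emph{witness} for $\x$. The \emph{viable sets} are $S_{T+1}\bydef\R^2$ and $S_k\bydef\Pre_k^0(S_{k+1})$. We will use the following properties.
\begin{itemize}
\item[\textbf{P1}] The functions $J_k^*$ and $g_k$ are convex and lower semicontinuous. The maximum in \eqref{eq:bellman} is attained at a vertex of $\Omega_k$, and the minimum is attained whenever it is finite.
\item[\textbf{P2}] The set $\Pre_k^\lambda(S)$ grows with $\lambda$ and $S$. It is convex if $S$ is convex, and compact if $S$ is closed. Moreover, $\Pre_k^\lambda(S)+\eta\B\subseteq\Pre_k^{\lambda+\eta}(S)$ for $\eta\ge0$.
\item[\textbf{P3}] Problem \ref{prob:planar} is feasible if and only if $\x_1\in S_1$. In that case, every $S_k$ is nonempty.
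\item[\textbf{P4}] For $\theta\in[0,1]$ and $\mu,\lambda\geq 0$,
\[
(1-\theta)\Pre_k^\mu(S)+\theta\Pre_k^\lambda(R)\subseteq\Pre_k^{(1-\theta)\mu+\theta\lambda}\big((1-\theta)S+\theta R\big).
\]
\end{itemize}
Properties \textbf{P1} and \textbf{P3} are the usual backward induction (see \citealp{BR71}), and \textbf{P2} follows from the definition. For \textbf{P4}, take the same convex combination of the two witnesses, and recall that $K_k$ is convex and the $\phi_{k,i}$ are affine.

These recursions cannot be carried out explicitly in polynomial time. To see this, take $x_{k+1}=u_k$, with no disturbance, and
\[
C_k=\{(x,u):0\le u\le\min(2x,2-2x)\},\qquad f_k=4^{1-k}(x-u/2)\ \ (k<T),\qquad f_T=4^{1-T}x .
\]
Then $4^{k-1}J_k^*$ is the linear interpolant of $x^2$ on $2^{k-T}\Z\cap[0,1]$. Indeed, such an interpolant has slopes at most $2$, so by induction $u=\min(2x,2-2x)$ is a Bellman control, and this $u$ satisfies $x-u/2+u^2/4=x^2$. Hence $J_1^*$ has $2^{T-1}$ pieces. (This is the sawtooth representation of the square used by \citealp{Yar17}.) A deterministic instance like this one is still a small linear program. With disturbances, however, the corresponding program has exponentially many scenarios.

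\section{Optimal Policies in Polynomial Time.}
\label{sec:main}
Our result for the one-dimensional problem is the following.

\begin{theorem}
\label{thm:scalar}
Consider Problem \ref{prob:scalar}.
\begin{enumerate}
\item[(i)] If $J_{mM}<\infty$, there are sets $X_k\subset\R$ with $|X_k|\le k$, and an optimal policy $\mb{u}_k=\mb{q}_k(x_k)$, such that $x_k$ always lies in $\conv X_k$ and $\mb{q}_k$ is the linear interpolant of Bellman controls at the points of $X_k$.
\item[(ii)] For polyhedral instances, an algorithm running in time polynomial in $L$ decides whether $J_{mM}<\infty$. If so, it returns the exact value $J_{mM}$ and a policy as in (i), with rational data.
\end{enumerate}
\end{theorem}

Part (i) is an existence result, valid for all convex data. The policy has no memory and is specified at no more than $T(T+1)/2$ states, which is also the number of coefficients per control in a disturbance-affine policy. Part (ii) is the computational result, and it takes most of the work, because those states are defined through the functions $J_k^*$.

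In the plane, we describe policies by tubes.

\begin{definition}
A \textbf{$\lambda$-tube} is a sequence of polygons $R_1=\{\x_1\},R_2,\dots,R_T$ such that, with $R_{T+1}\bydef\R^2$,
\[
R_k\subseteq\Pre_k^\lambda(R_{k+1}),\qquad k=1,\dots,T,
\]
together with a witness for each vertex of each $R_k$. Its \textbf{width} is the largest number of vertices of any $R_k$.
\end{definition}

A $0$-tube gives a feasible piecewise affine policy: triangulate $R_k$ and interpolate the witnesses, as in the vertex control law of \citet{GC86}. A $\lambda$-tube does the same for the instance with $K_k+\lambda\B$ in place of $K_k$.

A \emph{single-stage program} is the task of maximizing a linear function over the intersection of some $K_k+\mu\B$ with a given polyhedron in $\R^4$, or reporting that the intersection is empty. Fix an integer $\rho\ge1$ such that $\x_1$, the $\mb{w}_{k,i}$ and the $K_k$ lie in $\rho\B$, and $A_{k,i}\B\subseteq\rho\B$.

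\begin{theorem}
\label{thm:planar}
Consider Problem \ref{prob:planar} under Assumption \ref{as:rank}.
\begin{enumerate}
\item[(i)] For any $\varepsilon>0$, Algorithm \ref{alg:main} either correctly reports infeasibility or returns an $\varepsilon$-tube of width at most $m^2T$. It solves $O\big(m^2T^3\log^3(2+\rho/\varepsilon)\big)$ single-stage programs.
\item[(ii)] For polyhedral instances, feasibility can be decided in time polynomial in $L$. If the instance is feasible, a rational $0$-tube of width at most $m^2T$ can also be computed in polynomial time.
\end{enumerate}
\end{theorem}

Since the number of controls is unrestricted, one stage of either problem already contains linear programming over a polytope. Strongly polynomial versions of these theorems would therefore give a strongly polynomial algorithm for that problem.

\section{Proof of Main Theorems.}
\label{sec:proof}
Section \ref{sec:forward} develops the forward induction, first for one state and then in the plane. Section \ref{sec:relative} constructs the relative approximation used in the backward pass. Section \ref{sec:halving} combines the two and proves Theorem \ref{thm:planar}(i). Section \ref{sec:exact} passes from high accuracy to exact solutions, and Section \ref{sec:counter} gives the counterexamples.

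\subsection{Forward Induction.}
\label{sec:forward}

\begin{proof}[Proof of Theorem \ref{thm:scalar}(i)]
Let $X_1=\{x_1\}$. Suppose that $X_k$ has been defined, with $|X_k|\le k$ and $J_k^*$ finite on $X_k$. Choose a Bellman control $\mb{q}_k(x)$ at each $x\in X_k$, and let
\[
Y\bydef\{\alpha_kx+\mb{\beta}_k^T\mb{q}_k(x):x\in X_k\}.
\]
Let $y^*$ minimize $g_k$ over $Y$. Write $\underline{x}(y)$ and $\overline{x}(y)$ for the minimum and the maximum of $ay+w$ over $\Omega_k$, and put
\begin{equation}
\label{eq:split}
X_{k+1}\bydef\{\underline{x}(y):y\in Y,\ y\le y^*\}\cup\{\overline{x}(y):y\in Y,\ y\ge y^*\}.
\end{equation}
Only $y^*$ contributes twice, so $|X_{k+1}|\le k+1$. Since $g_k$ is finite on $Y$, the function $J_{k+1}^*$ is finite on $X_{k+1}$.

Extend each $\mb{q}_k$ to $\conv X_k$ by linear interpolation. Since $C_k$ is convex, $(x,\mb{q}_k(x))\in C_k$ on this interval. Let $\hat J_k$ be the linear interpolant of $J_k^*$ on $X_k$, set to $+\infty$ outside $\conv X_k$. It is convex by \textbf{P1}. We claim that
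\begin{equation}
\label{eq:covered}
\hat J_{k+1}(ay+w)\le g_k(y),\qquad\forall\,y\in Y,\ (a,w)\in\Omega_k .
\end{equation}
Suppose that $y\ge y^*$, the other case being symmetric. As $a>0$, we have $\underline{x}(y^*)\le ay+w\le\overline{x}(y)$. Both endpoints belong to $X_{k+1}$. The value of $\hat J_{k+1}$ is at most $g_k(y^*)\le g_k(y)$ at the first, and at most $g_k(y)$ at the second. Convexity gives \eqref{eq:covered}.

By \eqref{eq:covered}, for every $(a,w)\in\Omega_k$ the inequality
\begin{equation}
\label{eq:telescope}
f_k(x,\mb{q}_k(x))+\hat J_{k+1}\Big(a\big(\alpha_kx+\mb{\beta}_k^T\mb{q}_k(x)\big)+w\Big)\le\hat J_k(x)
\end{equation}
holds at all $x\in X_k$. Between consecutive points of $X_k$, its left side is convex and its right side is affine, so it holds on $\conv X_k$. In particular, the next state lies in $\conv X_{k+1}$. Summing \eqref{eq:telescope} along any trajectory bounds its cost by $\hat J_1(x_1)=J_{mM}$.
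\end{proof}

The reason that only one point splits in \eqref{eq:split} is geometric, and it carries over to the plane. Fix $k$, omit it from the notation, and consider two distinct maps $\phi_i,\phi_j$. By Assumption \ref{as:rank}, there are a vector $\mb{b}\ne0$ and an affine function $\ell\not\equiv0$ such that, with $\mb{v}\bydef A_i^{-1}\mb{b}$,
\begin{equation}
\label{eq:pair}
\phi_j(\y)-\phi_i(\y)=\ell(\y)\,\mb{b},\qquad A_i\mb{v}=\mb{b},\qquad A_j\mb{v}=\frac{\det A_j}{\det A_i}\,\mb{b}.
\end{equation}
The last identity follows from $\det(A_i+\mb{b}\mb{c}^T)=(1+\mb{c}^T\mb{v})\det A_i$. So the two images of $\y$ lie on a line parallel to $\mb{b}$, and moving $\y$ along $\mb{v}$ moves both images along that line \emph{in the same direction}.

Call a vertex $\y$ of a polygon $Y$ \emph{$\mb{v}$-isolated} if the line $\y+\R\mb{v}$ meets $Y$ only at $\y$. A polygon has at most two such vertices. Indeed, if $Y$ has interior points, the line must be one of the two supporting lines parallel to $\mb{v}$, and otherwise $Y$ has at most two vertices in all.

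\begin{lemma}
\label{lem:count}
Under Assumption \ref{as:rank}, if $Y$ is a polygon with $n$ vertices, then $F_k(Y)$ has at most $n+m(m-1)$ vertices.
\end{lemma}
\begin{proof}
Every vertex of $F_k(Y)$ is an image of a vertex $\y$ of $Y$. Suppose that $\phi_i(\y)$ and $\phi_j(\y)$ are distinct vertices of $F_k(Y)$, and take $\mb{b},\mb{v}$ from \eqref{eq:pair}. We show that $\y$ is $\mb{v}$-isolated. If not, $\y+t\mb{v}\in Y$ for some $t\ne0$. Of the two images of $\y$, consider the one farther in the direction $t\mb{b}$. It lies strictly between the other one and the image of $\y+t\mb{v}$ under its own map. It is therefore not a vertex, a contradiction.

If $c$ distinct images of $\y$ are vertices, then $\y$ is isolated for at least $c-1$ pairs $\{i,j\}$. Each pair accounts for at most two vertices $\y$, so the total is at most $n+2\binom m2$.
\end{proof}

Vertex counts of reachable hulls also govern the algorithm of \citet{WH20} for switched linear systems. Here the set $Y$ is produced by a controller, and Lemma \ref{lem:count} applies however the controller moves the vertices.

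\begin{algorithm}[H]
\caption{Forward pass}
\label{alg:forward}
\begin{algorithmic}[1]
\REQUIRE Convex sets $D_1,\dots,D_T$, $D_{T+1}=\R^2$, and numbers $\mu,\eta\ge0$.
\STATE Set $R_1=\{\x_1\}$.
\FOR{$k=1,\dots,T$}
\STATE For each vertex $\x$ of $R_k$, find $\y'\in E_k(D_{k+1})$ with $(\x,\y')\in K_k+\mu\B$.
\STATE Round each $\y'$ to a nearest point $\y(\x)$ of $(\eta/\rho)\Z^2$. If $\eta=0$, set $\y(\x)=\y'$.
\STATE If $k<T$, set $R_{k+1}=F_k\big(\conv\{\y(\x):\x\text{ a vertex of }R_k\}\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:forward}
Suppose that Assumption \ref{as:rank} holds, that $\x_1\in D_1$, and that $D_k+\eta\B\subseteq\Pre_k^\mu(D_{k+1})$ for all $k$. Then Algorithm \ref{alg:forward} is well defined and returns a $(\mu+\eta)$-tube of width at most $m^2T$.
\end{lemma}
\begin{proof}
We show by induction that $R_k\subseteq D_k+\eta\B$, which guarantees that line 3 can be executed. Rounding moves $\y'$ by at most $\eta/\rho\le\eta$, and hence moves each image $\phi_{k,i}(\y')\in D_{k+1}$ by at most $\eta$. By convexity, $R_{k+1}\subseteq D_{k+1}+\eta\B$. Also, $\y(\x)$ is a witness for $\x\in\Pre_k^{\mu+\eta}(R_{k+1})$. This set is convex, so it contains $R_k$. By Lemma \ref{lem:count}, $R_k$ has at most $1+(k-1)m(m-1)\le m^2T$ vertices.
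\end{proof}

The width of the output does not depend on how complicated the sets $D_k$ are. Taking $D_k=S_k$ and $\mu=\eta=0$ shows that every feasible instance has a narrow $0$-tube. It remains to find one without computing the $S_k$.

\subsection{Approximation Relative to a Polygon.}
\label{sec:relative}
Let $h_P(\p)\bydef\max_{\x\in P}\p^T\x$ denote the support function of $P$. For nonempty convex sets $P,R$ and $\theta\in[0,1]$, define
\[
[P,R]_\theta\bydef\bigcup_{0\le\tau\le\theta}\big((1-\tau)P+\tau R\big)=\conv\Big(P\cup\big((1-\theta)P+\theta R\big)\Big).
\]
When $P$ and $R$ are compact, its support function is $\max\{h_P,\,(1-\theta)h_P+\theta h_R\}$.

A polygon within distance $\eta$ of a disk needs on the order of $\eta^{-1/2}$ vertices, which is too many for our purpose. We will instead allow an additional error proportional to $|h_P-h_R|$. On each normal cone of a polygon $R$, the difference $h_P-h_R$ is convex, so the following elementary lemma applies to it. The proof is in Section \ref{app:interp}.

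\begin{lemma}
\label{lem:interp}
Let $g:[0,1]\to[-G,G]$ be convex and $G$-Lipschitz, and let $0<\delta\le1$ and $\eta>0$. With $O(\delta^{-1}\log^2(2+G/\eta))$ evaluations of $g$, at dyadic points having $O(\log(2+G/\eta))$ bits, one can find a partition of $[0,1]$ by some of these points for which the linear interpolant $\hat g$ satisfies $\hat g\le g+\delta|g|+\eta$.
\end{lemma}

\begin{lemma}
\label{lem:relative}
Let $P\subseteq3\rho\B$ be nonempty, compact and convex, let $R\subseteq3\rho\B$ be a polygon with at most $N$ vertices, and let $0<\delta\le1/2$ and $\eta>0$. With $O(N\delta^{-1}\log^2(2+\rho/\eta))$ evaluations of $h_P$, one can construct a polygon $Q$, defined by at most that many inequalities, such that
\begin{equation}
\label{eq:sandwich}
(1-\delta)P+\delta R\ \subseteq\ Q\ \subseteq\ [P,R]_{2\delta}+2\eta\B .
\end{equation}
\end{lemma}
\begin{proof}
Cut the curve $\{\p:\|\p\|_1=1\}$ at its four corners and at the outer normals to the edges of $R$ (at both normals if $R$ is a segment). This gives at most $N+4$ line segments. On each of them, $h_R$ is linear and $g\bydef h_P-h_R$ is convex. When the segment is parametrized by $[0,1]$, Lemma \ref{lem:interp} applies with $G=12\rho$. Let $\Theta$ be the set of all the resulting partition points.

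The set $M\bydef(1-\delta)P+\delta R$ has support function $h_M=h_R+(1-\delta)g$. Define
\[
Q\bydef\left\{\x:\ \p^T\x\le\eta\lceil h_M(\p)/\eta\rceil,\ \ \forall\,\p\in\Theta\right\}.
\]
Clearly $M\subseteq Q$. Any $\p$ with $\|\p\|_1=1$ is a convex combination of two consecutive points of $\Theta$. The same combination of their inequalities gives
\[
h_Q(\p)\le h_R(\p)+(1-\delta)\hat g(\p)+\eta\le h_M(\p)+\delta|g(\p)|+2\eta .
\]
Now $h_M+\delta g=h_P$ and $h_M-\delta g=(1-2\delta)h_P+2\delta h_R$. Since $h_{\B}(\p)=1$, the right side above is the support function of $[P,R]_{2\delta}+2\eta\B$ at $\p$. This proves the second inclusion.
\end{proof}

\subsection{Halving the Violation.}
\label{sec:halving}
We can now state the main procedure.

\begin{algorithm}[H]
\caption{Compute an $\varepsilon$-tube or report infeasibility}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\delta=1/(16T)$, $\lambda=2\rho$, $R_1=\{\x_1\}$, and $R_{k+1}=F_k(\{\mb{0}\})$ for $k<T$, with all witnesses equal to $\mb{0}$.
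\WHILE{$\lambda>\varepsilon$}
\STATE Set $\eta=\lambda/16$ and $Q_{T+1}=\R^2$.
\FOR{$k=T,\dots,1$}
\STATE Let $P_k=\Pre_k^{\lambda/8}(Q_{k+1})$. If $P_k=\emptyset$, report infeasibility and stop.
\STATE Construct $Q_k$ from $P_k$ and $R_k$ by Lemma \ref{lem:relative}.
\ENDFOR
\STATE If $\x_1\notin Q_1$, report infeasibility and stop.
\STATE Set $D_k=[Q_k,R_k]_{2(k-1)\delta}$ for $k=1,\dots,T+1$.
\STATE Replace the tube by the output of Algorithm \ref{alg:forward} for $(D_k)$, $\mu=\lambda/4+3\eta$ and $\eta$.
\STATE Replace $\lambda$ by $\lambda/2$.
\ENDWHILE
\STATE Return the tube.
\end{algorithmic}
\end{algorithm}

The set $P_k$ is never listed. It is accessed only through its support function, and each evaluation is a single-stage program.

\begin{lemma}
\label{lem:halving}
Suppose that Assumption \ref{as:rank} holds, and that a round of Algorithm \ref{alg:main} starts with a $\lambda$-tube, where $\lambda\le2\rho$.
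\begin{enumerate}
\item[(a)] If the instance is feasible, the round does not report infeasibility.
\item[(b)] If the round does not report infeasibility, it produces a $(\lambda/2)$-tube of width at most $m^2T$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $k\le T$, both $P_k$ and $R_k$ lie in the projection of $K_k+2\rho\B$, and hence in $3\rho\B$. Thus \eqref{eq:sandwich} holds for $P_k,R_k,Q_k$ whenever $P_k\ne\emptyset$.

(a) Let $\theta_k\bydef1-(1-\delta)^{T+1-k}\le1/16$. We prove by backward induction that
\begin{equation}
\label{eq:complete}
Q_k\supseteq(1-\theta_k)S_k+\theta_kR_k .
\end{equation}
This is trivial for $k=T+1$. Assume it for $k+1$. Since $S_k=\Pre_k^0(S_{k+1})$ and $R_k\subseteq\Pre_k^\lambda(R_{k+1})$, properties \textbf{P4} and \textbf{P2} give
\[
(1-\theta_{k+1})S_k+\theta_{k+1}R_k\subseteq\Pre_k^{\theta_{k+1}\lambda}(Q_{k+1})\subseteq P_k .
\]
By \textbf{P3}, it follows that $P_k\ne\emptyset$. The first inclusion in \eqref{eq:sandwich} then yields \eqref{eq:complete}. Finally, $\x_1$ belongs to both $S_1$ and $R_1$, so it belongs to $Q_1$.

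(b) Apply the second inclusion in \eqref{eq:sandwich} to the definition of $D_k$. Since $R_k$ is convex and $1-(1-\tau)(1-\tau')\le\tau+\tau'$ for $\tau,\tau'\geq0$, we obtain
\[
D_k\subseteq[P_k,R_k]_{2k\delta}+2\eta\B .
\]
For $0\le\tau\le2k\delta\le1/8$, properties \textbf{P4} and \textbf{P2} give
\[
(1-\tau)P_k+\tau R_k\subseteq\Pre_k^{\lambda/8+\tau\lambda}\big((1-\tau)Q_{k+1}+\tau R_{k+1}\big)\subseteq\Pre_k^{\lambda/4}(D_{k+1}).
\]
Hence $D_k+\eta\B\subseteq\Pre_k^{\lambda/4+3\eta}(D_{k+1})$. Also $\x_1\in Q_1=D_1$. Lemma \ref{lem:forward} now gives a tube of the stated width, with violation $\lambda/4+4\eta=\lambda/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:planar}(i)]
The polygons in line 1 lie in $\rho\B$ and have at most $m$ vertices. Each $K_k$ is a nonempty subset of $\rho\B$, so they form a $2\rho$-tube. Correctness follows from Lemma \ref{lem:halving}. There are $O(\log(2+\rho/\varepsilon))$ rounds. Each applies Lemma \ref{lem:relative} at most $T$ times, with $N=m^2T$, $\delta^{-1}=16T$ and $\eta>\varepsilon/16$, and solves at most $m^2T^2$ programs in the forward pass.
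\end{proof}

\subsection{Exact Solution.}
\label{sec:exact}
In this subsection, the planar instance is polyhedral and satisfies Assumption \ref{as:rank}. We write $\poly(L)$ for a polynomial that depends neither on the instance nor on $k$. We can take $\rho\le2^{\poly(L)}$. We use the following standard facts \citep[Chapters 6, 10 and 13]{Sch86}.
\begin{itemize}
\item[\textbf{F1}] Linear programs can be solved in polynomial time. A rational number with denominator at most $q$ can be recovered in polynomial time from an approximation with error less than $1/(2q^2)$.
\item[\textbf{F2}] A polygon whose vertices each have $\poly(L)$ bits is described by integer inequalities that each have $\poly(L)$ bits.
\item[\textbf{F3}] Consider finitely many integer inequalities in $\poly(L)$ variables, each having $\poly(L)$ bits. There is a bound $H=2^{\poly(L)}$, independent of their number, with the following property. If a point violates each inequality by at most $\sigma<1/H$, then the system has a solution within distance $H\sigma$ of that point.
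\end{itemize}

\begin{lemma}
\label{lem:bits}
For $\varepsilon=2^{-b}$, with $b$ a positive integer, Algorithm \ref{alg:main} runs in time polynomial in $L+b$.
\end{lemma}
\begin{proof}
We check that the lengths of the numbers do not accumulate over stages or rounds. The numbers $\lambda$ and $\eta$ are $\rho$ times powers of two, and have $\poly(L+b)$ bits. For $k>1$, each vertex of $R_k$ is the image, under an input map, of a bounded grid point from the previous round (or of $\mb{0}$). The directions $\Theta$ are dyadic combinations, of depth $O(\log(2+\rho/\varepsilon))$, of coordinate vectors and normalized edge normals of $R_k$. The right-hand sides that define $Q_k$ are bounded multiples of $\eta$. Therefore $R_k$ and $Q_k$ have size $\poly(L+b)$, uniformly over stages and rounds. The polygon $D_k$ is obtained from them by one planar Minkowski sum and one convex hull. Every single-stage program is thus a linear program of size $\poly(L+b)$, and there are polynomially many.
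\end{proof}

We next show that polynomially many bits of accuracy suffice. This does not follow from Cramer's rule on the scenario tree, which has exponential size. It depends again on planar geometry, through the following lemma, proved in Section \ref{app:size}.

\begin{lemma}
\label{lem:size}
Every nonempty $S_k$, $k\le T$, is a polygon whose vertices each have $\poly(L)$ bits.
\end{lemma}

When $S_{k+1}\ne\emptyset$, let $\Sigma_k$ be the system in $(\x,\y,\mb{u})$ formed by the inequalities of stage $k$ and those expressing $\phi_{k,i}(\y)\in S_{k+1}$ for all $i$. The projection of its solution set on $\x$ is $S_k$. The system may be exponentially large, but by Lemma \ref{lem:size} and \textbf{F2}, each inequality can be taken to be integer with $\poly(L)$ bits.

\begin{lemma}
\label{lem:gap}
There is an $\varepsilon_0=2^{-\poly(L)}$ such that every instance with an $\varepsilon_0$-tube is feasible.
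\end{lemma}
\begin{proof}
Applying \textbf{F3} to $\Sigma_k$ gives a number $\Psi=2^{\poly(L)}\ge2$, the same for all $k$, with the following property. Suppose that $S_{k+1}\ne\emptyset$, that $(\x,\y)$ is within distance $\sigma<1/\Psi$ of $K_k$, and that every $\phi_{k,i}(\y)$ is within distance $\sigma$ of $S_{k+1}$. Then $S_k\ne\emptyset$, and $\x$ is within distance $\Psi\sigma$ of $S_k$. Since $\x_1$ has at most $L$ bits, we can also choose $\Psi$ so that, if $S_1$ is nonempty and does not contain $\x_1$, then their distance is at least $1/\Psi$.

Let $\varepsilon_0=\Psi^{-T-2}$, and consider an $\varepsilon_0$-tube. Backward induction, starting from $R_{T+1}=S_{T+1}$, shows that $S_k\ne\emptyset$ and $R_k\subseteq S_k+\Psi^{T+1-k}\varepsilon_0\B$. So $\x_1$ is within distance $\Psi^{-2}$ of $S_1$, and hence belongs to it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:planar}(ii)]
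Run Algorithm \ref{alg:main} with $\varepsilon=\varepsilon_0$. By Lemmas \ref{lem:halving} and \ref{lem:gap}, it returns a tube if and only if the instance is feasible. By Lemma \ref{lem:bits}, it takes polynomial time.

To construct a $0$-tube, we need exact witnesses. Let $\x\in S_k$ be rational, with common denominator $d$, and let $\y$ be the lexicographically smallest point of the polygon
\[
\{\y\in E_k(S_{k+1}):(\x,\y)\in K_k\}.
\]
It is the projection of a vertex of $\Sigma_k$ with $\x$ fixed. By Cramer's rule, it has a common denominator of at most $d\cdot2^{\poly(L)}$. We can test whether its first coordinate is at most $t$, by deciding feasibility of the instance that starts from $\x$ at time $k$ and has this inequality added to $K_k$. (If $K_k$ becomes empty, the answer is no.) Bisection and \textbf{F1} then give the first coordinate exactly. We fix it and find the second in the same way. This takes time polynomial in $L+\log d$.

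Now run Algorithm \ref{alg:forward} with $D_k=S_k$ and $\mu=\eta=0$, using these witnesses. Each vertex of $R_{k+1}$ is the image of one witness under an input map. So the common denominator of a vertex grows by a factor of at most $2^{\poly(L)}$ per stage, and all the numbers have polynomial length. By Lemma \ref{lem:forward}, the output is the required tube.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scalar}(ii)]
Choose a positive integer $\bar f\le2^{\poly(L)}$ with $|f_k|\le\bar f$ on $C_k$ for all $k$. Take $(x,r)$ as the planar state, where $r$ is the remaining budget. Let $K_k$ consist of the pairs $\big((x,r),(y,r')\big)$ for which some $\mb{u}$ satisfies
\begin{equation}
\label{eq:lift}
(x,\mb{u})\in C_k,\qquad y=\alpha_kx+\mb{\beta}_k^T\mb{u},\qquad f_k(x,\mb{u})+r'\le r,\qquad |r|,|r'|\le T\bar f,
\end{equation}
with the further condition $r'=0$ when $k=T$. The maps are $(y,r')\mapsto(ay+w,r')$, one for each vertex $(a,w)$ of $\Omega_k$, repeated if necessary so that all stages have equally many. They have positive determinants and differ only in their first rows, so Assumption \ref{as:rank} holds. Finite values of $J_k^*$ are at most $(T+1-k)\bar f$ in absolute value. Backward induction and \textbf{P1} therefore give
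\[
S_k=\{(x,r):J_k^*(x)\le r\le T\bar f\},\qquad k\le T.
\]
Thus $J_{mM}<\infty$ if and only if $(x_1,T\bar f)\in S_1$, which we can decide by Theorem \ref{thm:planar}(ii).

Let $x$ have denominator $d$, with $J_k^*(x)<\infty$. By Lemma \ref{lem:size} and \textbf{F2}, the point $(x,J_k^*(x))$ has a common denominator of at most $d\cdot2^{\poly(L)}$. We can therefore compute $J_k^*(x)$ by bisection on $r$. In particular, we obtain $J_{mM}$. Next, compute a witness $(y,r')$ for this point as in the previous proof, and solve the linear system \eqref{eq:lift} for $\mb{u}$. Since $f_k(x,\mb{u})+g_k(y)\le f_k(x,\mb{u})+r'\le J_k^*(x)$, this is a Bellman control, and $g_k(y)=r'$.

These are all the quantities needed in \eqref{eq:split}, and they are needed at no more than $T(T+1)/2$ states. Each point of $X_{k+1}$ is the image of one witness, so denominators again grow by a factor of at most $2^{\poly(L)}$ per stage.
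\end{proof}

\subsection{Counterexamples for potential extensions.}
\label{sec:counter}
The results raise three questions.
\begin{enumerate}
\item Could disturbance-affine policies be used in Theorem \ref{thm:scalar}?
\item Could the state feedback have fewer pieces?
\item Does Theorem \ref{thm:planar}(ii) hold without the rank condition, or with three states?
\end{enumerate}
The first two answers are negative, and so is the third unless $\mathrm{P}=\mathrm{NP}$. In the first two examples, $x_1=0$ and $x_{k+1}=x_k+w_k$ with $w_k\in[0,1]$, and only the last stage has a control.

For the first question, take $T=3$, $f_1=0$, $f_2=2x$, $f_3=u-x$, and the mixed constraint $\max(-x,x-2)\le u\le0$ at time $3$. The total cost is $w_1-w_2+u$. With $u=\max(-x_3,x_3-2)$, it equals $\max(-2w_2,2w_1-2)$, so $J_{mM}=0$. A feasible affine policy $u(w_1,w_2)$ vanishes at $(0,0)$ and at $(1,1)$. Hence $u(1,0)+u(0,1)=0$, and as both terms are nonpositive, both are zero. Its cost at $(1,0)$ is therefore $1$. The state costs can be made coercive by changing them outside the reachable range, so the mixed constraint is the only departure from the hypotheses of \citet{BIP10}.

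For the second question, let $T\ge2$, and let $\psi$ be the linear interpolant of $x^2$ on $\{0,\dots,T-1\}$. Take $f_k=2x$ for $k<T$, $f_T=u-(2T-3)x$, and the constraint $\psi(x)\le u\le T^2$ at time $T$. The total cost is $u-\sum_{k<T}(2k-1)w_k$. Among the histories with $x_T=x$, the least value of this sum is $\psi(x)$. So $J_{mM}=0$, and $\psi$ is the only optimal state feedback on $[0,T-1]$. It requires $T$ interpolation points.

The third question is settled by a short reduction.

\begin{proposition}
\label{prop:hard}
Deciding feasibility of polyhedral instances of Problem \ref{prob:planar} is coNP-hard in each of the following settings:
\begin{enumerate}
\item[(a)] two states and two maps of determinant one per stage, without the rank condition;
\item[(b)] three states, with one additive interval disturbance per stage.
\end{enumerate}
\end{proposition}
\begin{proof}
Take a subset sum instance with positive integers $c_1,\dots,c_n$ and target $t$. Let
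\[
\phi_k(s,r)\bydef(s+c_k,\ r+2c_ks+c_k^2).
\]
This map preserves the parabola $r=s^2$. Let $I$ be an integer box, of polynomial description length, that contains all the points $(\sigma-t,(\sigma-t)^2)$, where $\sigma$ ranges over the subset sums.

(a) Start at $(-t,t^2)$. At each time $k\le n$, require $\y=\x\in I$, and use the identity and $\phi_k$ as the two maps. At time $n+1$, require $\y=\x\in I$ and $r\ge1$. All the points $(\sigma-t,(\sigma-t)^2)$ are reachable final states, and every reachable state lies in their convex hull. So the instance is feasible if and only if no subset sums to $t$.

(b) Add a third coordinate $z$, which the decision maker resets to $0$ and to which a disturbance in $[0,1]$ is then added. A preliminary stage leaves $(s,r)$ unchanged and supplies the first disturbance. Let the $k$-th subsequent relation be the convex hull of
\[
\big\{\big((\mb{\xi},0),(\mb{\xi},0)\big):\mb{\xi}\in I\big\}\ \cup\ \big\{\big((\mb{\xi},1),(\phi_k(\mb{\xi}),0)\big):\mb{\xi}\in I\big\},
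\]
a polytope with at most eight vertices. The final stage again requires $r\ge1$. If $z\in\{0,1\}$, the transition is forced, so every subset sum can be reached. For any $z\in[0,1]$, the transition to $(1-z)\mb{\xi}+z\phi_k(\mb{\xi})$ is allowed, and it reproduces the system in (a). Feasibility is therefore the same as in (a).
\end{proof}

\section{An application in inventory management.}
\label{sec:app}
Consider a storage facility that holds one commodity. In period $k$, the operator trades with $n_k$ suppliers and markets, with immediate delivery. The vector of net purchases is $\mb{u}_k$. A fraction $a_k>0$ of the stock survives the period, and a demand $d_k$ is then withdrawn:
\[
x_{k+1}=a_k\Big(x_k+\sum_ju_{k,j}\Big)-d_k .
\]
The pair $(a_k,d_k)$ is known only to lie in a polygon, so losses and demand may be related within a period.

In gas storage and in reservoirs, the rates at which the facility can be filled and emptied depend on its level. This gives constraints of the form
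\[
\underline{u}_k(x_k)\le\sum_ju_{k,j}\le\overline{u}_k(x_k),
\]
and the first example in Section \ref{sec:counter} shows that such constraints can make affine policies suboptimal. Suppose that $\underline{u}_k$ is convex, $\overline{u}_k$ is concave, and the costs are convex, all of them being piecewise affine with rational data. Suppose also that the stock and the trades are bounded. Theorem \ref{thm:scalar} then gives the exact worst-case cost and an optimal operating rule in polynomial time. The rule for period $k$ is a table of at most $k$ stock levels, with a vector of trades for each. The operator interpolates in the table, and needs neither the demand history nor any further optimization.

Theorem \ref{thm:planar} covers two connected facilities, such as a warehouse and a store or two reservoirs in cascade. Under bounded rational linear constraints in each period, and with the pair of additive demands in a polygon, it decides whether all the constraints can be met in every scenario, and produces a policy when they can.

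\section{Conclusions. Future Directions.}
\label{sec:concl}
Mixed constraints destroy the optimality of affine policies in the one-dimensional minimax model. However, optimal policies specified at quadratically many states still exist, and for bounded polyhedral data they can be found in polynomial time. The proof uses convexity to improve a policy by a coarse approximation relative to that policy, and planar geometry to keep the improved policy small.

Several questions remain. We have not tried to optimize the running time, and it would be useful to know how few single-stage programs suffice. We do not know whether a strongly polynomial algorithm exists when the number of controls is fixed. It would also be interesting to identify structured systems in higher dimensions that admit a forward pass of polynomial width, although Proposition \ref{prop:hard} shows that tractability cannot be expected there in general.

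\section{Appendix.}

\subsection{Interpolation of a Convex Function.}
\label{app:interp}
\begin{proof}[Proof of Lemma \ref{lem:interp}]
Put $e(v)\bydef\delta|v|+\eta$. Call an interval $[s_0,s_1]$ with midpoint $s$ \emph{accepted} if
\[
|g(s_0)-g(s)|\le\omega\quad\text{and}\quad|g(s_1)-g(s)|\le\omega,\qquad\text{where }\omega\bydef e(g(s))/4 .
\]
Start from $[0,1]$, and bisect every interval that is not accepted. Intervals of length at most $\eta/(2G)$ are accepted, so the depth is $O(\log(2+G/\eta))$.

On an accepted interval, convexity gives $g(s)-\omega\le g\le\hat g\le g(s)+\omega$. For the first inequality, extend the secant over each half of the interval to the other half. Thus $\hat g-g\le2\omega$, while $e(g)\ge e(g(s))-\delta\omega\ge3\omega$. This proves the error bound.

To count the intervals, define $c_0=0$ and $c_{j+1}=c_j+e(c_j)/4$. Then $e(c_j)=\eta(1+\delta/4)^j$, so $[-G,G]$ contains $O(\delta^{-1}\log(2+G/\eta))$ of the \emph{levels} $\pm c_j$. If no level lies strictly between two numbers $v,v'$, then both lie in some $[c_j,c_{j+1}]$ or both lie in its negative, and $|v-v'|\le e(c_j)/4\le e(v)/4$. Hence, for some level $c$, each bisected interval meets both $\{g\le c\}$ and its complement. The set $\{g\le c\}$ is a closed interval, so at most two dyadic intervals of a given depth do this for a given $c$. Multiplying the number of levels by the depth gives the claimed bound.
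\end{proof}

\subsection{Size of the Viable Sets.}
\label{app:size}
We first need a backward counterpart of Lemma \ref{lem:count}. Let $S$ be a polygon such that $Y=E_k(S)$ is nonempty. Call a vertex $\y$ of $Y$ \emph{new} if none of its images $\phi_{k,i}(\y)$ is a vertex of $S$.

\begin{lemma}
\label{lem:new}
Under Assumption \ref{as:rank}, $Y$ has at most $2m^2$ new vertices.
\end{lemma}
\begin{proof}
We omit the index $k$. If $S$ has no interior, then $Y$ has at most two vertices. Otherwise, let $\y$ be new. Near $\y$, each set $\phi_i^{-1}(S)$ coincides either with the plane or with a half-plane whose boundary contains $\y$. Since $\y$ is a vertex, two of these half-planes, say for $i$ and $j$, have non-parallel boundary lines. The points $\phi_i(\y)$ and $\phi_j(\y)$ lie in the relative interiors of edges of $S$. Take $\ell,\mb{b},\mb{v}$ from \eqref{eq:pair}.

Suppose first that $\phi_i(\y)=\phi_j(\y)$. Then $\{\ell=0\}$ is a line through $\y$. It is not the boundary line for $i$: the two maps agree on it, so it would then be the boundary line for $j$ as well. It therefore enters the interior of $\phi_i^{-1}(S)$, and meets the boundary of that polygon in only two points. One of them is $\y$.

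Suppose next that $\phi_i(\y)\ne\phi_j(\y)$. The two points lie on a line parallel to $\mb{b}$. If either lay on an edge parallel to $\mb{b}$, both would lie on that edge, and both boundary lines would be parallel to $\mb{v}$. So the line crosses both edges, and the two points are the endpoints of its intersection with $S$. Moving $\y$ along $\mb{v}$ or $-\mb{v}$ moves both points in the same direction along the line, and one of them leaves $S$. Hence $\y$ is a $\mb{v}$-isolated vertex of $Y$, of which there are at most two.

Each pair $\{i,j\}$ thus accounts for at most four new vertices.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:size}]
Each $S_k$ with $k\le T$ is a projection of a bounded polyhedron. Write the inequalities of stage $k$ as $M_1\x+M_2\y+M_3\mb{u}\le\mb{c}$, with integer entries. Let $\kappa\le2^{\poly(L)}$ be a common denominator of the coefficients of all the maps $\phi_{k,i}$ and their inverses. We bound the normals first, and the vertices second.

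\emph{Normals.} Suppose that $S_{k+1}$ is described by finitely many inequalities whose normals are integer vectors of norm at most $\nu\ge1$. No bound on the right-hand sides is assumed. Then $E_k(S_{k+1})$ is described by inequalities $\p_j^T\y\le b_j$, with integer normals of norm at most $2^{\poly(L)}\nu$. By Farkas' lemma, $S_k$ is described by inequalities with normals $M_1^T\mb{\pi}$, one for each extreme ray of the pointed cone
\[
\Big\{(\mb{\pi},\mb{\zeta})\ge0:\ M_3^T\mb{\pi}=0,\quad M_2^T\mb{\pi}+\sum_j\zeta_j\p_j=0\Big\}.
\]
Rays with $\mb{\pi}=0$ give the zero normal, so consider one with $\mb{\pi}\ne0$. The vectors $\p_j$ with $\zeta_j>0$ are linearly independent, since a dependency would let us perturb $\mb{\zeta}$ in two opposite directions while fixing $\mb{\pi}$. There are two cases.
\begin{itemize}
\item If there are two such vectors, they span $\R^2$. Every small perturbation of $\mb{\pi}$ that preserves its support and the equation $M_3^T\mb{\pi}=0$ can then be compensated by $\mb{\zeta}$. So $\mb{\pi}$ spans an extreme ray of $\{\mb{\pi}\ge0:M_3^T\mb{\pi}=0\}$, and can be scaled to an integer vector of norm at most $2^{\poly(L)}$.
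\item If there is at most one, then at most one column of the system determining the ray does not come from the input. By Cramer's rule, $\mb{\pi}$ can be scaled to an integer vector of norm at most $2^{\poly(L)}\nu$.
\end{itemize}
Thus the bound $\nu$ is multiplied by at most $2^{\poly(L)}$ in each stage. Since $T\le L$, all the sets $S_k$ and $E_k(S_{k+1})$ have descriptions with integer normals of $\poly(L)$ bits. Fix these descriptions. Let $\Delta=2^{\poly(L)}$ bound $\kappa$ and the absolute values of all subdeterminants of matrices formed from the rows of one stage and at most two such normals.

\emph{Vertices.} For a positive integer $\sigma$ and a number $\tau\geq 1$, say that a polygon has \emph{type} $(\sigma,\tau)$ if, for each of its vertices $\mb{z}$, there is an integer $1\le d\le\tau$ with $\sigma d\mb{z}\in\Z^2$. The factor $\sigma$ is shared by all the vertices, whereas $d$ may depend on the vertex. The polygon $S_T$ has type $(1,\Delta)$. Suppose that $S_k\ne\emptyset$ and that $S_{k+1}$ has type $(\sigma,\tau)$, and let $Y=E_k(S_{k+1})$.

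A vertex of $Y$ that is not new is the inverse image of a vertex of $S_{k+1}$. It becomes integral after multiplication by $\sigma d\kappa$, for some $d\le\tau$. A new vertex is determined by two independent tight inequalities. Each comes from an inequality of $S_{k+1}$ that is tight at some point of $S_{k+1}$, and hence at some vertex $\mb{z}$. It can thus be written as
\[
(\kappa A_{k,i}^T\p)^T\y=\kappa\,\p^T\mb{z}-\p^T(\kappa\mb{w}_{k,i}).
\]
By Cramer's rule, the new vertex becomes integral after multiplication by $\sigma d'$, for some integer $1\le d'\le\tau^2\Delta$. Let $\sigma'$ be $\sigma$ times the product of the numbers $d'$ over all the new vertices. Then $Y$ has type $(\sigma',\kappa\tau)$, and Lemma \ref{lem:new} gives
\[
\sigma'\le\sigma\,(\tau^2\Delta)^{2m^2}.
\]

Each vertex of $S_k$ is the projection of a vertex $(\x,\y,\mb{u})$ of the polytope defined by the stage inequalities and $\y\in Y$. Let $\mb{z}$ be a vertex of the smallest face of $Y$ containing $\y$. Every inequality of $Y$ that is tight at $\y$ is tight at $\mb{z}$. So $(\x,\y,\mb{u})$ solves a nonsingular system made of stage rows and at most two equations $\p^T\y=\p^T\mb{z}$, both involving the \emph{same} vertex $\mb{z}$. By Cramer's rule, $S_k$ has type $(\sigma',\kappa\tau\Delta)$.

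Iterating, we obtain types with $\tau\le\Delta^{2T}$ and $\sigma\le\Delta^{2m^2T(4T+1)}$ at every stage. Both bounds are $2^{\poly(L)}$. Since $S_k\subseteq\rho\B$, the numerators have $\poly(L)$ bits as well.
\end{proof}

\end{document}
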